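# Invariant recognition capacity of a neural network with structural learning of many views

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that associates the $s$ views of each object with one another is expected to recognize an object by moving from any one view to a mixed state of all its views. We determine how many objects can be recognized in this way when $s$ is large. The views are independent 0–1 patterns with a fixed firing rate $f$, and the association strength is fixed and positive. The dynamics is synchronous, and the threshold holds the activity at the firing rate of the mixed state, which tends to a limit in $(0,1)$. The number $N$ of neurons tends to infinity before $s$ does. Recognition means that the trajectory eventually stays within a small fixed distance of the mixed state.

We prove that the mixed states are stable up to a number of objects of order $N/s$. If $f$ and the limiting firing rate of the mixed state are both below $1/2$, or both above it, the recognition capacity also has order $N/s$. In every other case, including unbiased views, recognition has a sharp threshold at only $(1+o(1))N\log s/(4\pi^2fs^2)$ objects. In these cases the storage capacity exceeds the recognition capacity by a factor of order $s/\log s$.

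## 1. Introduction

Correlation learning stabilizes mixtures of the stored patterns as well as the patterns themselves. Amari interpreted these mixed states as concepts [1], and Amit, Gutfreund and Sompolinsky analyzed them by statistical mechanics [2]. Gayrard recently proved that a large family of them are fixed points when the number of patterns is at most a small multiple of $N/\log N$ [3].

Parga and Rolls put mixed states to work in transform-invariant recognition [4]. Their learning rule links the different views of one object. When the links are strong enough, every view leads to one mixed state, which then represents the object. They emphasized that an extensive number of objects can be stored, each with a finite but potentially large number of views. Elliffe et al. simulated a sparsely coded version [5]. Kimoto and Okada, extending their study of sparse mixed states [6], introduced the version with 0–1 neurons considered here [7]. They computed the storage capacities of the views and of the OR mixed state by self-consistent signal-to-noise analysis.

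Storage capacity tells us whether a mixed state is an equilibrium. Recognition also requires that the network reach this state from one view and remain there. When the views are numerous, the correlation of one view with the mixed state is only of order $s^{-1/2}$. The central question for this model is therefore how many objects can be recognized, and how that number depends on $s$ and on the code.

Existing dynamical theories do not settle this question. Statistical neurodynamics [8] is an approximation. The dynamical mean-field theory of Callegaris and Kabashima [9] treats blocks of correlated patterns, and its equations are solved numerically for a fixed block size and a finite time. The rigorous bounds of Newman [10] and of Komlós and Paturi [11] concern the ordinary Hebb rule and do not locate the edge of a basin.

We answer the question for large $s$, with $f$ fixed and $N\to\infty$ first, for mixed states whose firing rate has a limit in $(0,1)$. The storage capacity has order $N/s$. The recognition capacity, at a small fixed error tolerance, has this order if and only if the views and the mixed state are biased in the same direction. Otherwise it is asymptotic to $N\log s/(4\pi^2fs^2)$. Sparse coding of views and objects thus changes the power of $s$ in the capacity. To our knowledge, neither this dichotomy nor the sharp threshold has been obtained before.

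The mechanism is as follows. For large $s$ the rule is close to Hebb's rule for the sums of the views, and these sums are nearly Gaussian. Gaussian patterns have no retrieval phase at positive load [12,13], so recognition must come from corrections to the central limit theorem. The idea that higher cumulants select directions is familiar from independent component analysis [14]. The lattice correction, which produces our sharp threshold, goes back to Esseen [15]. We also use the zero-bias identity [16] and the Lyapunov function for synchronous updates [17].

## 2. Model

There are $N$ neurons and $P=\lceil\alpha N\rceil$ objects, each with $s$ views. The components $\eta_i^{\mu\nu}\in\{0,1\}$ of view $\nu$ of object $\mu$ are independent and equal to 1 with probability $f$. The couplings are those of [7]: $J_{ii}=0$ and, for $i\ne j$,

$$
J_{ij}=\frac1{Nf(1-f)}\sum_{\mu=1}^P\sum_{\nu,\nu'=1}^s(\eta_i^{\mu\nu}-f)B_{\nu\nu'}(\eta_j^{\mu\nu'}-f),\qquad B_{\nu\nu'}=\delta_{\nu\nu'}+b(1-\delta_{\nu\nu'}).
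$$

By symmetry we consider the first object. Its mixed state is

$$
\gamma_i=\mathbf 1\Big\{\sum_\nu\eta_i^{1\nu}\ge k\Big\},\qquad k=\big\lceil sf+\tau\sqrt{sf(1-f)}\big\rceil .
$$

The parameters $f\in(0,1)$, $b\in(0,1]$ and $\tau\in\mathbb R$ are fixed throughout. Let $G$ be a standard Gaussian variable with density $\varphi$. The firing rate $a=\mathbb P(\gamma_i=1)$ tends to $\mathbb P(G>\tau)$ as $s\to\infty$.

As in [7], the threshold keeps the activity at the firing rate of the state to be recalled. With $K=\lfloor aN\rfloor$, the state $x^{t+1}\in\{0,1\}^N$ is the indicator of the $K$ largest components of $Jx^t$. Ties are broken arbitrarily.

Let $d$ be the Hamming distance divided by $N$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $s$ and $\alpha$. For a tolerance $\delta>0$, consider the condition

$$
\limsup_{t\to\infty}d(x^t,\gamma)\le\delta. \tag{1}
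$$

The object is *stored* if w.h.p. (1) holds for $x^0=\gamma$. It is *recognized* if w.h.p. (1) holds for each of the initial states $x^0=\eta^{1\nu}$, $1\le\nu\le s$.

## 3. Results

### 3.1 Storage capacity and recognition capacity

Put

$$
\alpha_*=\frac{\log s}{4\pi^2fs^2}.
$$

There are constants $c,C,\delta_0>0$, depending only on $f,b,\tau$, for which the following theorems hold for every $\delta\in(0,\delta_0]$ and all $s\ge s_0(f,b,\tau,\delta)$.

**Theorem 1 (storage).**

(i) If $\alpha\le c/s$, the object is stored.

(ii) If $\alpha\ge C/s$, then w.h.p. (1) fails for every initial state.

**Theorem 2 (recognition).**

(i) Suppose $(1-2f)\tau>0$. There is $c_\delta>0$, independent of $s$, such that the object is recognized if $\alpha\le c_\delta/s$.

(ii) Suppose $(1-2f)\tau\le0$. The object is recognized if $\alpha\le(1-C/\sqrt{\log s})\,\alpha_*$. If $\alpha\ge(1+C/\sqrt{\log s})\,\alpha_*$, then w.h.p. (1) fails for every view.

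By Theorem 1(ii), the order $1/s$ in Theorem 2(i) cannot be improved.

In the proofs, $c$ and $C$ may change from line to line, and $s$ is large. The symbol $o(\cdot)$ refers to $s\to\infty$. The symbol $o_N$ denotes a term that tends to zero in probability as $N\to\infty$. We absorb it into any positive error term that does not depend on $N$. All estimates on the network hold w.h.p., simultaneously for all times.

### 3.2 One-step signal-to-noise analysis

Define

$$
\xi_i^{\mu\nu}=\frac{\eta_i^{\mu\nu}-f}{\sqrt{f(1-f)}},\qquad \zeta_i^\mu=\frac1{\sqrt s}\sum_\nu\xi_i^{\mu\nu},\qquad \chi_i^{\mu\nu}=\xi_i^{\mu\nu}-\frac{\zeta_i^\mu}{\sqrt s},
$$

and the overlap vectors

$$
m(x)=\frac1N\sum_i\zeta_ix_i\in\mathbb R^P,\qquad v(x)=\frac1N\sum_i\chi_ix_i\in\mathbb R^{sP}.
$$

Let $\lambda=1+(s-1)b$ and $\beta=(1-b)/\lambda\le C/s$. Diagonalizing $B$ gives

$$
\lambda^{-1}(Jx)_i=\zeta_i\cdot m(x)+\beta\,\chi_i\cdot v(x)-j_ix_i, \tag{2}
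$$

where $j_i=(|\zeta_i|^2+\beta|\chi_i|^2)/N\le C\alpha$ for all $i$. Write $m(x)=m^1(x)\mathbf e_1+u(x)$ with $u(x)\perp\mathbf e_1$.

**Lemma 1.** Let $z_i,z_i'\in\{0,1\}$ be fixed functions of $(\eta_i^{1\nu})_\nu$. Then

$$
m^1(z)=\mathbb E[\zeta^1z]+o_N,\qquad u(z)\cdot u(z')=\alpha\,\mathbb E[zz']+o_N,\qquad \|u(z)\|_\infty\le N^{-2/5}.
$$

The part of $v(z)$ with $\mu\ge2$ has squared norm at most $s\alpha$. For $\beta'\in\{0,\beta\}$, consider the cross-talk

$$
\frac1N\sum_{j\ne i}\sum_{\mu\ge2}(\zeta_i^\mu\zeta_j^\mu+\beta'\chi_i^\mu\cdot\chi_j^\mu)z_j .
$$

In the empirical distribution over $i$, it is asymptotically independent of $(\eta_i^{1\nu})_\nu$ and centered Gaussian with variance $\alpha(1+(s-1)\beta'^2)\mathbb Ez$.

*Proof.* Condition on the first object. The statements about overlaps follow from the law of large numbers and Hoeffding's inequality. For two distinct neurons, the pair of cross-talk terms is a sum of $P-1$ independent centered vectors. Each has fourth moment $O(N^{-2})$, and the covariance of the two sums is $O(1/N)$. Lyapunov's theorem gives two independent Gaussians in the limit. Chebyshev's inequality then gives convergence of the empirical distribution. ∎

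Let $w_t=m(x^t)/|m(x^t)|$. For a view $x^0=\eta=\eta^{1\nu}$ we have $\mathbb E[\zeta^1\eta]=\sqrt{f(1-f)/s}$. Hence

$$
w_0=\frac{\mathbf e_1+\sigma_{\rm v}n_0}{\sqrt{1+\sigma_{\rm v}^2}}+o_N,\qquad n_0=\frac{u(\eta)}{|u(\eta)|},\qquad \sigma_{\rm v}^2=\frac{s\alpha}{1-f}. \tag{3}
$$

We also need

$$
\kappa=\frac{1-2f}{\sqrt{f(1-f)}},\qquad \ell=\frac1{\sqrt{sf(1-f)}},\qquad q(\sigma)=e^{-2\pi^2\sigma^2/\ell^2},\qquad \sigma_*=\frac{\ell\sqrt{\log s}}{2\pi}.
$$

The variable $\zeta^1$ has third moment $\kappa/\sqrt s$ and lives on a lattice of spacing $\ell$. We have $\gamma_i=\mathbf 1\{\zeta_i^1>\tau_s\}$, where $\tau_s=(k-\frac12-sf)\ell=\tau+O(\ell)$ lies midway between two lattice points. Note that $q(\sigma_*)=s^{-1/2}$ and $\sigma_{\rm v}^2/\sigma_*^2=\alpha/\alpha_*$.

The following picture guides the proofs. At a small angle $\sigma\ge\ell$ from $\mathbf e_1$, three forces act on $w_t$.

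- The cross-talk produces a drift of order $\sqrt\alpha$.
- The skewness produces a force of order $|\kappa\tau|\sigma/\sqrt s$, directed inward if $\kappa\tau>0$.
- The lattice produces an inward force of order $\sigma q(\sigma)$.

If $\kappa\tau\le0$, the lattice force must overcome the drift at the starting point. Since $\sqrt\alpha\asymp\sigma_{\rm v}/\sqrt s$, the balance is at $q(\sigma_{\rm v})=s^{-1/2}$, that is, at $\alpha=\alpha_*$.

### 3.3 Averaged energy and force

Let $\zeta$ be an independent copy of $\zeta_i$, and define

$$
L(w,\theta)=a\theta+\mathbb E(w\cdot\zeta-\theta)_+,\qquad \Phi(w)=\min_\theta L(w,\theta),\qquad F(w,\theta)=\mathbb E\big[\zeta\,\mathbf 1\{w\cdot\zeta>\theta\}\big].
$$

Put $M=\Phi(\mathbf e_1)=\mathbb E[\zeta^1\gamma]$ and $S(w)=\sum_\mu(w^\mu)^3$. Let $\Pi_w$ be the orthogonal projection onto $w^\perp$.

For unit $w$, the variable $w\cdot\zeta$ is a sum of independent centered terms of size $O(\ell)$. It is uniformly sub-Gaussian. By the Berry–Esseen theorems, its Kolmogorov and Wasserstein distances from $G$ are $O(\ell)$.

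**Lemma 2.** Uniformly for unit $w$ and $|\theta-\tau|\le1$,

$$
L(w,\theta)=a\theta+\mathbb E(G-\theta)_++\frac{\kappa\theta\varphi(\theta)}{6\sqrt s}S(w)+O(1/s). \tag{4}
$$

Moreover $M=\varphi(\tau)+O(\ell)$, and

$$
\Phi(w)=M+\frac{\kappa\tau\varphi(\tau)}{6\sqrt s}\big(S(w)-1\big)+O(1/s). \tag{5}
$$

*Proof.* The two values of $\xi/\sqrt s$ differ by $\ell$, so

$$
|\mathbb Ee^{iy\xi/\sqrt s}|\le\exp\Big(-\frac cs\operatorname{dist}\big(y,\tfrac{2\pi}\ell\mathbb Z\big)^2\Big). \tag{6}
$$

For $|y|\le\pi/\ell$, the characteristic function $\psi$ of $w\cdot\zeta$ satisfies

$$
\psi(y)=e^{-y^2/2}\Big(1+\frac{(iy)^3\kappa S(w)}{6\sqrt s}\Big)+O(s^{-1}y^2e^{-cy^2}). \tag{7}
$$

This follows from Taylor's formula when $|y|\le s^{1/6}$, and from (6) otherwise.

For any interval $I$ of length $\pi/\ell$, (6) and Hölder's inequality with exponents $(w^\mu)^{-2}$ give

$$
\int_I|\psi|\le\prod_{\mu:\,w^\mu\ne0}\Big(\int_I\exp\big[-c\operatorname{dist}\big(y,\tfrac{2\pi}{\ell|w^\mu|}\mathbb Z\big)^2\big]dy\Big)^{(w^\mu)^2}\le C.
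$$

Therefore $\int_{\pi/\ell}^\infty|\psi(y)|y^{-2}dy\le C\ell^2$.

Now use $x_+=\frac x2+\frac1\pi\int_0^\infty(1-\cos xy)y^{-2}dy$. With an error $O(1/s)$, we may replace the law of $w\cdot\zeta$ by the signed density $\varphi-\kappa S(w)\varphi'''/(6\sqrt s)$. This gives (4).

The function $a\theta+\mathbb E(G-\theta)_+$ has its minimum $\varphi(\theta_a)$ at a point $\theta_a=\tau+O(\ell)$. A minimizer of $L(w,\cdot)$ is an upper $a$-quantile of $w\cdot\zeta$, so it lies within $O(\ell)$ of $\theta_a$. Inserting it in (4) proves the remaining claims. ∎

Near $\mathbf e_1$ we need the term of order $1/s$ explicitly. For unit $w$ with $w^1>0$, let $\sigma(w)$ be the tangent of its angle with $\mathbf e_1$.

**Lemma 3.** If $\sigma=\sigma(w)\le1$, then

$$
\Phi(w)=M+\tfrac12\varphi(\tau)\Psi(\sigma)+O\big((\ell+\sigma)^3\big),
$$

where $\Psi(\sigma)\le-c\min(\sigma,\ell)^2$. When $q=q(\sigma)\le1/2$,

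$$
\Psi(\sigma)=\ell^2\Big(-\frac1{12}+\frac q{\pi^2}+O(q^4)\Big).
$$

*Proof.* The function $z\mapsto L(\mathbf e_1,\tau_s+z)$ is piecewise linear and equals $M$ for $|z|\le\ell/2$. At $z=(j+\frac12)\ell$ its slope increases by the corresponding atom of $\zeta^1$. By the binomial local limit theorem, this atom is $\ell\varphi(\tau)+O(\ell^2(1+|j|))$. Thus, for all real $z$,

$$
L(\mathbf e_1,\tau_s+z)=M+\tfrac12\varphi(\tau)\big[z^2-\operatorname{dist}(z,\ell\mathbb Z)^2\big]+O\big((\ell+|z|)^3\big).
$$

Write $w=(\mathbf e_1+u)/\sqrt{1+\sigma^2}$ and $Y=u\cdot\zeta$. Since $Y$ is centered and independent of $\zeta^1$,

$$
L(\mathbf e_1+u,\tau_s+z)=\mathbb E\,L(\mathbf e_1,\tau_s+z-Y).
$$

The function $\operatorname{dist}(\cdot,\ell\mathbb Z)^2$ is $\ell$-Lipschitz, so replacing $Y$ by $\sigma G$ in it costs $O(\ell^2\sigma)$. Both before and after these approximations, the minimizing $z$ is $O(\ell+\sigma)$. Hence

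$$
\Phi(\mathbf e_1+u)=M+\tfrac12\varphi(\tau)\big(\sigma^2+\Psi(\sigma)\big)+O\big((\ell+\sigma)^3\big),
$$

with

$$
\Psi(\sigma)=\min_z\big\{z^2-\mathbb E\operatorname{dist}(z-\sigma G,\ell\mathbb Z)^2\big\}.
$$

Dividing by $\sqrt{1+\sigma^2}$ cancels the $\sigma^2$ term, because $M=\varphi(\tau)+O(\ell)$.

Taking $z=0$ gives the upper bound on $\Psi$. The Fourier series of the squared distance gives

$$
\mathbb E\operatorname{dist}(z-\sigma G,\ell\mathbb Z)^2=\ell^2\Big(\frac1{12}+\sum_{j\ge1}\frac{(-1)^jq^{j^2}}{\pi^2j^2}\cos\frac{2\pi jz}\ell\Big).
$$

For $q\le1/2$, the function $z^2+\ell^2q\pi^{-2}\cos(2\pi z/\ell)$ is smallest at $z=0$. This proves the last claim. ∎

To estimate the force we need part of $w$ to be spread over many objects. Define

$$
\hat\sigma(w)^2=\sum_\mu(w^\mu)^2\,\mathbf 1\{|w^\mu|\le N^{-1/4}\}.
$$

Call a unit vector $n$ *diffuse* if $\|n\|_\infty\le N^{-1/3}$. A unit vector $w$ has at most $\sqrt N$ components larger than $N^{-1/4}$ in absolute value. For diffuse $n$, therefore,

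$$
\sum_\mu|n^\mu w^\mu|\le\hat\sigma(w)+o_N. \tag{8}
$$

**Lemma 4.** Fix $c_0>0$. Let $w$ be a unit vector with $w^1\ge c_0$ and $\hat\sigma=\hat\sigma(w)\ge\ell$. Then $\mathbb P(|w\cdot\zeta-\theta|\le r)\le Cr+o_N$ for all $\theta$ and $r\ge0$. For diffuse $n$ and $|\theta-\tau|\le1$,

$$
n\cdot\Pi_wF(w,\theta)=-(n\cdot w)\frac{\kappa\theta\varphi(\theta)}{2\sqrt s}S(w)+O\big(\hat\sigma q(\hat\sigma)+1/s\big).
$$

The estimates are uniform, with constants that may depend on $c_0$.

*Proof.* Let $V$ be independent of $\zeta$, with characteristic function $(1-|y|)_+$. Put $X=w\cdot\zeta+N^{-1/8}V$.

If $U$ is uniform on the interval between the two values of $\xi$, then $\mathbb E[\xi H(\xi)]=\mathbb EH'(U)$ for smooth $H$, and $\mathbb EU=\kappa/2$. Consequently

$$
\mathbb E[\zeta^\mu\mathbf 1\{X>\theta\}]=w^\mu p_\mu(\theta), \tag{9}
$$

where $p_\mu$ is the density of $X$ after $\xi^{\mu1}$ has been replaced by $U$.

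We compute $p_\mu$ by Fourier inversion. Only $|y|\le N^{1/8}$ contributes. In this range, the first object and the small components of $w$ bound the characteristic function by

$$
\exp\Big(-c\operatorname{dist}\big(w^1y,\tfrac{2\pi}\ell\mathbb Z\big)^2-(1-o_N)\frac{\hat\sigma^2y^2}2\Big).
$$

Use $|y|\ge|w^1y|$ and integrate around each point $w^1y=2\pi j/\ell$. The range $|y|>\pi/\ell$ then contributes at most

$$
Ce^{-cs}+C\sum_{j\ge1}\exp\Big(-\frac{2\pi^2j^2\hat\sigma^2}{\ell^2(1+C\hat\sigma^2)}\Big)\le C\big(q(\hat\sigma)+1/s\big).
$$

For the last inequality, the sum is $O(q(\hat\sigma))$ if $\hat\sigma^2\le\ell$, and $O(e^{-c/\ell})$ otherwise.

For $|y|\le\pi/\ell$ we use (7). The replacement of $\xi^{\mu1}$ adds $iyw^\mu\kappa/(2\sqrt s)$ inside the bracket, and the factor due to $V$ changes the integral by $o_N$. Thus

$$
p_\mu(\theta)=\bar p+\frac{w^\mu\kappa\theta\varphi(\theta)}{2\sqrt s}+O\big(q(\hat\sigma)+1/s\big), \tag{10}
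$$

where $\bar p$ does not depend on $\mu$.

The same bounds show that $X$ has density at most $C$. This proves the first claim. It also shows that $\mathbf 1\{X>\theta\}$ and $\mathbf 1\{w\cdot\zeta>\theta\}$ differ with probability $o_N$. By Bessel's inequality, the vector (9) is within $o_N$ of $F(w,\theta)$.

Finally, insert (10) into $n\cdot F-(n\cdot w)(w\cdot F)$. The terms containing $\bar p$ cancel. We have $\sum_\mu n^\mu(w^\mu)^2=o_N$, and (8) bounds the error terms. ∎

### 3.4 Uniform bounds on the cross-talk

Let $\mathbb P_N$ and $\mathbb E_N$ denote averages over the neurons. Define $L_N,\Phi_N,F_N$ with $\mathbb E_N$ and $K/N$ in place of $\mathbb E$ and $a$. Put $D=F_N-F$. If $\theta(w)$ is the $K$th largest of the numbers $w\cdot\zeta_i$, then

$$
\Phi_N(w)=L_N(w,\theta(w))=\max\{w\cdot m(x):x\text{ has }K\text{ ones}\}.
$$

Write $\|x\|^2=N^{-1}\sum_ix_i^2$. The standard norm bound for sub-Gaussian matrices [18, Theorem 4.4.5] gives, for all $x\in\mathbb R^N$,

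$$
|m(x)|\le C(1+\sqrt\alpha)\|x\|,\qquad |v(x)|\le C(1+\sqrt{s\alpha})\|x\|. \tag{11}
$$

**Lemma 5.** Let $\alpha\le1$. For all Boolean combinations $\mathcal A$ of a bounded number of half-spaces of $\mathbb R^P$,

$$
|(\mathbb P_N-\mathbb P)(\mathcal A)|\le C\sqrt\alpha\,(\mathbb P(\mathcal A)+\alpha)^{1/3},\qquad |(\mathbb E_N-\mathbb E)\,\zeta\mathbf 1_{\mathcal A}|\le C\sqrt\alpha\,(\mathbb P(\mathcal A)+\alpha)^{1/4}.
$$

If $s\alpha\le1$, the same holds for $\xi\in\mathbb R^{sP}$ with $s\alpha$ in place of $\alpha$.

*Proof.* For a class of sets with VC dimension at most $d_0$ and probabilities at most $p$, the maximal inequality of [19, Corollary 5.1] gives

$$
\mathbb E\sup_{\mathcal A}|(\mathbb P_N-\mathbb P)(\mathcal A)|\le C\sqrt{\frac{d_0\,p\log(e/p)}N}+C\frac{d_0\log(e/p)}N.
$$

Here $d_0\le C\alpha N$. Apply this, together with the bounded differences inequality, to the finitely many dyadic $p\in[\alpha,1]$. The first bound follows.

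For the second, take a unit vector $y$ and write

$$
y\cdot\zeta=\int_0^\infty\big(\mathbf 1\{y\cdot\zeta>r\}-\mathbf 1\{y\cdot\zeta<-r\}\big)dr .
$$

By the first bound, the levels $r\le\bar r=C\sqrt{\log(e/\alpha)}$ contribute at most

$$
C\sqrt\alpha\int_0^{\bar r}\big(\min\{\mathbb P(\mathcal A),2e^{-cr^2}\}+\alpha\big)^{1/3}dr\le C\sqrt\alpha\,(\mathbb P(\mathcal A)+\alpha)^{1/4}.
$$

The higher levels contribute at most $\alpha$ to the expectation. To treat their empirical contribution, note that each of the sets $I=\{i:\pm y\cdot\zeta_i>\bar r\}$ has at most $pN$ elements, where $p=\min(1,C\alpha^{5/6})$. Hoeffding's inequality, with a union bound over subsets and over a net of the sphere, gives for every set of this size

$$
\Big|\frac1N\sum_{i\in I}\zeta_i\Big|\le C\big(\sqrt{\alpha p}+p\sqrt{\log(e/p)}\big)\le C\alpha^{3/4}.
$$

This bounds the remaining contribution. The proof for $\xi$ is identical. ∎

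We record five consequences, for small $\alpha$ and unit $w$. By Berry–Esseen,

$$
|\theta(w)-\tau|\le C(\ell+\sqrt\alpha). \tag{12}
$$

Since $\sqrt\alpha\,p^{1/3}\le p+\alpha^{3/4}$,

$$
\mathbb P_N(|w\cdot\zeta-\theta|\le r)\le C(r+r_0). \tag{13}
$$

Here $r_0=\ell+\alpha^{3/4}$ is always allowed, and $r_0=\alpha^{3/4}$ is allowed if $w$ satisfies the hypotheses of Lemma 4.

Put $\varrho=|w-w'|^{1/2}+|\theta-\theta'|+\ell$. By Berry–Esseen and Chebyshev, the half-spaces defined by $(w,\theta)$ and $(w',\theta')$ differ with probability at most $C\varrho$. Hence

$$
|D|\le C\sqrt\alpha,\qquad |D(w,\theta)-D(w',\theta')|\le C\sqrt\alpha\,(\varrho+\alpha)^{1/4}. \tag{14}
$$

In particular $L_N-L$ is $C\sqrt\alpha$-Lipschitz in $w$. It is $o_N$ at $w=\mathbf e_1$, uniformly for bounded $\theta$. So

$$
|\Phi_N(w)-\Phi(w)|\le C\sqrt\alpha\,|w-\mathbf e_1|+o_N. \tag{15}
$$

Finally, $\chi$ is an orthogonal projection of $\xi$, and $\mathbb E[\chi\mid\zeta]=0$. Lemma 5 for $s\alpha\le1$, and (11) otherwise, give

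$$
|v(x)|\le C\sqrt{s\alpha}\quad\text{if }x_i=\mathbf 1\{w\cdot\zeta_i>\theta\}. \tag{16}
$$

### 3.5 Dynamics of the overlaps

Let $\alpha$ be small. Consider a state $x$ with $m(x)\neq0$ and successor $x'$. Put $w=m(x)/|m(x)|$ and $\theta=\theta(w)$. Write the field (2), divided by $|m(x)|$, as $w\cdot\zeta_i+e_i'+e_i''$.

**Lemma 6.** Suppose $r_0+\|e'\|^{2/3}+\|e''\|_\infty\le R\le1$.

(a) The state $x'$ differs from $\mathbf 1\{w\cdot\zeta_i>\theta\}$ on at most $CRN$ neurons, and

$$
0\le\Phi_N(w)-w\cdot m(x')\le C\big(\|e'\|\sqrt R+\|e''\|_\infty R\big)\le CR^2.
$$

(b) For $|y|\le1$,

$$
y\cdot m(x')\le\int_0^1y\cdot F_N(w+rRy,\theta)\,dr+CR.
$$

(c) If $R\ge\ell$, then $\Pi_wm(x')=\Pi_wD(w,\theta)+O(R+\sqrt\alpha\,R^{1/8})$.

*Proof.* Let $I$ consist of the neurons on which the two states in (a) differ, together with those for which $w\cdot\zeta_i=\theta$. Put $p=|I|/N$. Let $\bar x$ be a state with $K$ ones that attains $\Phi_N(w)$. It agrees with $x'$ outside $I$. Since $x'$ maximizes the total perturbed field,

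$$
\Delta:=\Phi_N(w)-w\cdot m(x')=\frac1N\sum_{i\in I}|w\cdot\zeta_i-\theta|\le\|e'\|\sqrt p+\|e''\|_\infty p.
$$

By (13), either $p\le Cr_0$, or at least half of the neurons in $I$ have $|w\cdot\zeta_i-\theta|\ge cp$. In the second case $\Delta\ge cp^2$. In both cases $p\le CR$, which proves (a).

For (b), subtract $w\cdot m(x')\ge L_N(w,\theta)-CR^2$ from $(w+Ry)\cdot m(x')\le L_N(w+Ry,\theta)$, and divide by $R$.

For (c), take a unit vector $y\perp w$ in (b) and split $F_N=F+D$. The contribution of $F$ is $[L(w+Ry,\theta)-L(w,\theta)]/R$. The vector $w+Ry$ is within $R^2$ of the unit sphere, so (4) shows that this is $O(R+\ell+\ell^2/R)=O(R)$. The contribution of $D$ is estimated by (14). Taking the supremum over $y$ proves (c). ∎

If $|m(x)|\ge\varphi(\tau)/2$, we take $e'$ and $e''$ from the second and third terms of (2). By (11) and duality,

$$
\|e'\|\le C(1+\sqrt{s\alpha})\,|v(x)|/s,\qquad \|e''\|_\infty\le C\alpha. \tag{17}
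$$

Along a trajectory, write $m_t=m(x^t)$, $v_t=v(x^t)$ and $h_t=\Pi_{w_t}m_{t+1}$. Define also $Q(x,y)=x\cdot Jy/(\lambda N)$.

**Lemma 7.** Suppose $s\alpha\le A$, and allow constants to depend on $A$. Let $x^0$ be $\gamma$ or a view, and put $t_0=0$ or $t_0=1$ respectively. Then $w_t\cdot m_{t+1}\ge\varphi(\tau)/2$ for all $t$, and the following hold.

(a) $|w_{t+1}-w_t|\le C|h_t|\le C\ell$ for $t\ge t_0$, and $|w_1-w_0|\le C(\ell+\alpha^{1/3})$.

(b) $d(x^{t+1},\gamma)\le C(|w_t-\mathbf e_1|^{1/2}+s^{-1/3})$ for $t\ge0$.

(c) $\Phi_N(w_{t'})\ge\Phi_N(w_t)-C(\alpha+s^{-3/2})$ for $t'>t\ge t_0$.

*Proof.* For a view, $|m_0|\ge c/\sqrt s$. The first object contributes $\sqrt{f(1-f)}\,\chi_i^{1\nu}+o_N=O(1)$ to $\chi_i\cdot v_0$. Put this contribution and the diagonal term into $e''$, and the rest into $e'$. Lemma 1 and (11) give $\|e'\|\le C\sqrt\alpha$ and $\|e''\|_\infty\le C\ell$. So Lemma 6 applies with

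$$
R_0=C(\ell+\alpha^{1/3}). \tag{18}
$$

For $t\ge t_0$, (17) allows $R_t=C\ell$ as long as $|m_t|\ge\varphi(\tau)/2$. This condition holds for $\gamma$. It propagates by Lemma 6(a), because $\Phi_N=\varphi(\tau)+O(\ell)$ on the unit sphere.

Part (a) now follows from Lemma 6(c). Part (b) follows from Lemma 6(a), Lemma 5, (12) and the bound on the difference of two half-spaces.

For (c), combining Lemma 6(a) with (11) and (16) gives

$$
|v_{t+1}|^2\le C(s\alpha+R_t). \tag{19}
$$

Since $\alpha^{1/3}\le s\alpha+s^{-1/2}$, we have $|v_t|^2\le C(s\alpha+\ell)$ for all $t\ge t_0$. Put $\epsilon=\alpha+s^{-3/2}$. Then $Q(x^t,x^{t'})=m_t\cdot m_{t'}+O(\epsilon)$ for $t,t'\ge t_0$. Lemma 6(a) and (17) also give $|m_{t+1}|\ge\Phi_N(w_t)-C\epsilon$.

The matrix $J$ is symmetric, and $x^{t+1}$ maximizes $Q(\cdot,x^t)$ over states with $K$ ones. Hence $Q(x^{t+1},x^t)$ is nondecreasing for $t\ge1$, and

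$$
Q(x^{t'+1},x^{t'})\ge Q(x^{t+2},x^{t+1})\ge Q(x^{t+1},x^{t+1}).
$$

Because $|m_{t'}|\le\Phi_N(w_{t'})$, it follows that

$$
\Phi_N(w_{t'})^2\ge m_{t'+1}\cdot m_{t'}\ge|m_{t+1}|^2-C\epsilon\ge\Phi_N(w_t)^2-C\epsilon .
$$

This proves (c). ∎

The error in (c) does not grow with $t'-t$. This is what allows us to control the dynamics for all times.

### 3.6 Recall below the capacities

**Proof of Theorem 1(i).** Start from $\gamma$ and use Lemma 7 with $A=1$. Lemma 1 gives $\sigma(w_0)\le C\sqrt\alpha$. Since the fraction of ones in $\gamma$ is $a+o_N$, it also gives $\Phi_N(w_0)\ge M-o_N$. Lemmas 3 and 7(c), together with (15), show that $\sigma=\sigma(w_t)$ satisfies

$$
c\min(\sigma,\ell)^2\le C\big(\sqrt\alpha\,\sigma+\alpha+(\ell+\sigma)^3\big)
$$

as long as $\sigma\le1$. Each step changes $\sigma$ by at most $C_1\ell$, for some constant $C_1$. If $s\alpha$ is below a small constant, the inequality excludes $\sigma\in[\ell,(1+C_1)\ell]$. Thus $\sigma(w_t)<\ell$ for all $t$, and Lemma 7(b) completes the proof. ∎

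**Proof of Theorem 2(i).** It suffices to show that $\sup_{t\ge1}d(x^t,\gamma)=o(1)$ along any sequence with $s\to\infty$ and $s\alpha\to0$. By (3) and Lemma 7(a), both $w_0$ and $w_1$ are within $o(1)$ of $\mathbf e_1$.

Since $\kappa\tau>0$, (5), (15) and Lemma 7(c) imply $S(w_t)\ge1-o(1)$ uniformly in $t$. As $S(w)\le\max_\mu w^\mu$, each $w_t$ is within $o(1)$ of a coordinate vector. The steps have length $o(1)$, so this vector is always $\mathbf e_1$. Now apply Lemma 7(b). ∎

**Proof of recognition in Theorem 2(ii).** Here $\alpha^{1/3}\le\ell$. So every step, including the first, changes $\sigma(w_t)$ by at most $C_1\ell$ while $\sigma(w_t)\le1$. If the constant in the theorem is large enough, then $\sigma_{\rm v}<\sigma_*-3C_1\ell$.

Suppose that $\sigma(w_t)$ ever reaches $\sigma_*$. Then there are times $1\le t<t'$ with

$$
\sigma(w_t)\in[\sigma_*-2C_1\ell,\ \sigma_*-C_1\ell],\qquad \sigma(w_{t'})\in[\sigma_*,\ \sigma_*+C_1\ell].
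$$

We have $q(\sigma_*-C_1\ell)\ge s^{-1/2}e^{c\sqrt{\log s}}$ and $q(\sigma_*)=s^{-1/2}$. Lemma 3 and (15) therefore give

$$
\Phi_N(w_t)-\Phi_N(w_{t'})\ge s^{-3/2}\big(c\,e^{c\sqrt{\log s}}-C(\log s)^{3/2}\big).
$$

This contradicts Lemma 7(c). Hence $\sigma(w_t)<\sigma_*=o(1)$ for all $t$, and Lemma 7(b) applies. ∎

### 3.7 Loss of the mixed state above the capacities

Suppose that Theorem 1(ii), or the failure statement of Theorem 2(ii), were false. For each integer $j$ we could choose a counterexample with $s\ge j$, $C=j$ and $\delta_0=1/j$. A subsequence would fall into one of four cases:

1. $\alpha$ is bounded away from zero.
2. $\alpha\to0$ and $s\alpha\to\infty$.
3. $\kappa\tau\le0$, and $s\alpha$ has a finite positive limit.
4. $\kappa\tau\le0$, $s\alpha\to0$ and $(\sigma_{\rm v}-\sigma_*)/\ell\to\infty$.

For Theorem 1(ii), only the first two can occur. It is enough to find, in each case, one $\delta>0$ for which (1) fails w.h.p. for all large $s$ in the subsequence. In Cases 1 and 2 we do this for all initial states, and in Cases 3 and 4 for the views. Constants may now depend on the subsequence.

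**Case 1.** The sample covariance bound [18, Theorem 4.6.1], applied to $\zeta$ and to $\xi$, gives $\|J\|_{\rm op}/\lambda\le C\sqrt\alpha$.

By Lemma 1, the field $J\gamma/\lambda$ consists asymptotically of the signal $M\zeta_i^1$ and an independent Gaussian noise of variance at least $a\alpha$. Thus at least $cN$ active neurons have field below $-\sqrt\alpha$, and at least $cN$ inactive neurons have field above $\sqrt\alpha$. Exchange them, and adjust a vanishing fraction of neurons so that there are $K$ ones. The resulting state $y$ satisfies $Q(y,\gamma)\ge Q(\gamma,\gamma)+c\sqrt\alpha$.

If a state $x$ and its successor $x'$ were both within $\delta$ of $\gamma$, then

$$
Q(y,\gamma)\le Q(y,x)+C\sqrt{\alpha\delta}\le Q(x',x)+C\sqrt{\alpha\delta}\le Q(\gamma,\gamma)+C\sqrt{\alpha\delta}.
$$

This is impossible for small $\delta$.

**Case 2.** Put $g=u(\gamma)$. Then $D(\mathbf e_1,\tau_s)=g+o_N$ and $|g|^2=a\alpha+o_N$. Whenever $\alpha\to0$, (11) gives

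$$
d(x,\gamma)\le\delta\quad\Longrightarrow\quad|m(x)-M\mathbf e_1|\le C\sqrt\delta+o(1). \tag{20}
$$

Suppose $d(x^t,\gamma)\le\delta$ with $\delta$ small. By (17), Lemma 6 applies with $R=C(\ell+\alpha^{2/3})=o(\sqrt\alpha)$. Lemma 6(c) and (14) give

$$
|h_t-g|\le C\sqrt\alpha\,\big(\delta^{1/16}+o(1)\big).
$$

Normalizing $m_{t+1}$ gives

$$
w_{t+1}=w_t+\frac{h_t}{w_t\cdot m_{t+1}}+O(|h_t|^2). \tag{21}
$$

Therefore $g\cdot w_{t+1}\ge g\cdot w_t+c\alpha$. This cannot hold for all large $t$, so (1) fails at every tolerance smaller than $\delta$.

**Cases 3 and 4.** Start from a view $\eta$. In these cases $s\alpha$ is bounded and $s^2\alpha\to\infty$. We show that the trajectory drifts a fixed distance, and that $\Phi_N$ increases so much on the way that a return to $\gamma$ is impossible.

*Step 1: the direction of the drift.* We claim that there is a diffuse vector $n$ with

$$
n\cdot w_0\ge-o_N,\qquad n\cdot\Pi_{w_0}D(w_0,\tau)\ge c\sqrt\alpha. \tag{22}
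$$

In Case 4 take $n=n_0$. Since $\gamma$ is increasing in $\eta$, we have $\mathbb E[\eta\gamma]\ge fa$. Lemma 1 gives $n\cdot g\ge a\sqrt{f\alpha}-o_N$. As $|w_0-\mathbf e_1|=o(1)$, (14) yields (22).

In Case 3 take $n=u(1-\eta)/|u(1-\eta)|$. Lemma 1 gives $n\cdot w_0=o_N$. Let $\zeta_j^\perp$ be $\zeta_j$ with its first component set to zero. The vector $w_0$ does not depend on the $\zeta_j^\perp$ with $\eta_j=0$, so $n\cdot F(w_0,\tau)=o_N$. With $X_i=\mathbf 1\{w_0\cdot\zeta_i>\tau\}$,

$$
u(1-\eta)\cdot F_N(w_0,\tau)=\frac1{N^2}\sum_{j:\,\eta_j=0}\Big(|\zeta_j^\perp|^2X_j+\zeta_j^\perp\cdot\sum_{i\ne j}\zeta_i^\perp X_i\Big).
$$

The second term in the bracket is centered and has variance $O(N^2)$. For two distinct indices $j,j'$, the covariance of these terms is $\mathbb E[(\zeta_j^\perp\cdot\zeta_{j'}^\perp)^2X_jX_{j'}]\le P$. Their total contribution thus has variance $O(1/N)$. By Lemma 1, the first terms contribute

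$$
\alpha\,\mathbb P\big(\eta=0,\ \zeta^1+\sigma_{\rm v}G>\tau\sqrt{1+\sigma_{\rm v}^2}\big)+o_N\ge c\alpha .
$$

Since $|u(1-\eta)|^2=(1-f)\alpha+o_N$, this proves (22).

By (3), (12) and (14), we can now fix $r_1\in(0,1/4)$ such that all unit vectors $w$ with $|w-w_0|\le2r_1$ satisfy

$$
w^1\ge c,\qquad S(w)>0,\qquad n\cdot\Pi_wD(w,\theta(w))\ge c\sqrt\alpha. \tag{23}
$$

In Case 3 we choose $r_1$ so that they also satisfy $n_0\cdot w\ge c$.

*Step 2: the averaged force cannot stop the drift.* Call a unit vector $w$ *admissible* if

$$
|w-w_0|\le r_1\quad\text{and}\quad n\cdot w\ge n\cdot w_0-C_2(\ell+\alpha^{1/3}),
$$

where $C_2$ exceeds the constant in Lemma 7(a) by 1. In particular $w_1$ is admissible.

In Case 4 we have $\alpha^{1/3}\le Cs^{-1/6}\sigma_{\rm v}$. An admissible vector therefore satisfies

$$
n_0\cdot w\ge\sigma_{\rm v}(1-\sigma_{\rm v}^2-Cs^{-1/6})-C\ell\ge\sigma_*+3\ell .
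$$

The last inequality uses $(\sigma_{\rm v}-\sigma_*)/\ell\to\infty$. In Case 3 the bound $n_0\cdot w\ge\sigma_*+3\ell$ is immediate.

By (8), every unit vector $\tilde w$ within $\ell$ of an admissible vector has $\hat\sigma(\tilde w)\ge\sigma_*+\ell$. Since $\sigma q(\sigma)$ is decreasing for $\sigma\ge\ell$,

$$
\hat\sigma q(\hat\sigma)\le(\sigma_*+\ell)\,q(\sigma_*+\ell)=o(\sigma_*/\sqrt s)=o(\sqrt\alpha).
$$

Also $n\cdot\tilde w\ge0$ in Case 4. In Case 3, $n\cdot\tilde w\ge-o(1)$ and $s^{-1/2}=O(\sqrt\alpha)$. Because $\kappa\tau\le0$ and $S(\tilde w)>0$, Lemma 4 gives in both cases

$$
n\cdot\Pi_{\tilde w}F(\tilde w,\tilde\theta)\ge-o(\sqrt\alpha)\qquad\text{for }\tilde\theta=\tau+O(\ell). \tag{24}
$$

*Step 3: the trajectory drifts.* Let $T$ be the first time at which $w_T$ is not admissible. For $1\le t<T$ we may use $r_0=\alpha^{3/4}$ in (13). By (17), Lemma 6 then applies with

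$$
R_t=C\big(\alpha^{3/4}+(|v_t|/s)^{2/3}\big)=o(\ell).
$$

The bound (19) holds with this $R_t$. Using $\alpha\ge s^{-2}$ and Young's inequality, we get

$$
|v_{t+1}|\le C\sqrt{s\alpha}+C(|v_t|/s)^{1/3}\le C\sqrt{s\alpha}+\tfrac12|v_t| .
$$

Thus $|v_t|\le C(\sqrt{s\alpha}+2^{-t})$. Since $(\alpha/s)^{1/3}=o(\sqrt\alpha)$,

$$
R_t\le o(\sqrt\alpha)+C\omega_t,\qquad \omega_t=s^{-2/3}2^{-2t/3}.
$$

Apply Lemma 6(b) with $y=-\Pi_{w_t}n$. Dividing both arguments of $F$ by $|w_t+rR_ty|$ does not change $F$. It produces a unit vector $\tilde w$ within $O(R_t)$ of $w_t$ and a threshold $\tau+O(\ell)$. Since $|F|\le1$, replacing $\Pi_{w_t}$ by $\Pi_{\tilde w}$ costs $O(R_t)$. Use (24) for the contribution of $F$, and (14) and (23) for that of $D$. The result is

$$
n\cdot h_t\ge c\sqrt\alpha-C\omega_t\qquad(1\le t<T). \tag{25}
$$

By Lemma 7(a), $|h_t|^2\le C/s=o(\sqrt\alpha)$. So (21) gives

$$
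n\cdot w_{t+1}\ge n\cdot w_t+c\sqrt\alpha-C\omega_t .
$$

As $\sum_t\omega_t=o(\ell)$, the second condition of admissibility holds up to and including time $T$. It follows that $T\le C/\sqrt\alpha$ and $|w_T-w_0|=r_1+o(1)$.

*Step 4: the trajectory cannot return.* We first bound $\Phi_N$ at the start. The number $w_0\cdot\zeta_i$ contains the nonnegative self-term $\eta_i|\zeta_i^\perp|^2/(N|m_0|)$. Without this term, its empirical law converges by Lemma 1 to the law of $(\zeta^1+\sigma_{\rm v}G)/\sqrt{1+\sigma_{\rm v}^2}$. Since $n_0$ is diffuse, this is also the limiting law of $w_0\cdot\zeta$ for an independent $\zeta$. The second moments are bounded, so $\Phi_N(w_0)\ge\Phi(w_0)-o_N$.

By (5) and $\kappa\tau\le0$, we have $\Phi(w_0)\ge M-C/s$. Lemma 6(a) and (18) then give

$$
\Phi_N(w_1)\ge|m_1|\ge\Phi_N(w_0)-CR_0^2\ge M-o(\sqrt\alpha).
$$

For $1\le t<T$, (25) gives $|h_t|^2\ge c\alpha-C\omega_t^2$. Hence

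$$
\begin{aligned}
\Phi_N(w_{t+1})\ge|m_{t+1}|&\ge\Phi_N(w_t)-CR_t^2+c|h_t|^2\\
&\ge\Phi_N(w_t)+c(\alpha+|h_t|^2)-C\omega_t^2\\
&\ge\Phi_N(w_t)+c\sqrt\alpha\,|w_{t+1}-w_t|-C\omega_t^2 .
\end{aligned}
$$

We have $\sum_t\omega_t^2=o(\sqrt\alpha)$, so summing over $t$ gives $\Phi_N(w_T)\ge M+c\sqrt\alpha$.

Put $\Gamma=\sqrt\alpha+|\kappa\tau|/\sqrt s$. We claim that

$$
\Phi_N(w_T)\ge M+c\,\Gamma. \tag{26}
$$

This has just been shown in Case 3, and in Case 4 with $\kappa\tau=0$. In Case 4 with $\kappa\tau<0$ we have $\sqrt\alpha=o(\Gamma)$ and $|w_T-\mathbf e_1|=r_1+o(1)$. Then $S(w_T)\le1-c$, and (26) follows from (5) and (15).

By Lemma 7(c), $\Phi_N(w_t)\ge M+c\,\Gamma$ for every $t\ge T$, with a smaller $c$. On the other hand, if $d(x^t,\gamma)\le\delta$, then (20), (5) and (15) give

$$
\Phi_N(w_t)\le M+\big(C\sqrt\delta+o(1)\big)\Gamma .
$$

For small $\delta$ these bounds are incompatible. Hence $d(x^t,\gamma)>\delta$ for all $t\ge T$. A union bound over the $s$ views completes the proofs of Theorems 1 and 2. ∎

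In Case 4, (3) and Lemma 7(b) also give $d(x^1,\gamma)=o(1)$, while Theorem 1(i) shows that the object is stored. The network therefore produces the mixed state almost perfectly after one update. It then leaves a fixed neighborhood of this stable state within $O(\alpha^{-1/2})$ updates and never returns. Neither the first update nor the stability of the mixed state reveals this failure.

## 4. Conclusion

We studied a network with structural learning of many independent views, with fixed firing rates and with $N\to\infty$ taken first. Its mixed states are stored up to a loading rate of order $1/s$. They are recognized from a single view up to the same order if the views and the mixed state are biased in the same direction. Otherwise recognition ends sharply at $\log s/(4\pi^2fs^2)$, for every fixed association strength $b\in(0,1]$.

This gives sparse coding a role beyond reducing the variance of the cross-talk. It makes the summed views skewed, and the skewness creates a wide basin around a sparse mixed state. The total number of views that the network can recognize is then of order $N$. With unbiased views it is only of order $N\log s/s$.

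We have not determined the constants in the capacities of order $1/s$, nor where a trajectory ends after leaving the mixed state. The OR state keeps a nontrivial firing rate at large $s$ only when $f$ has order $1/s$, and this regime lies outside our theorems. Correlated views also require a separate analysis.

## References

1. S. Amari, Neural theory of association and concept-formation, Biol. Cybern. 26, 175 (1977).
2. D. J. Amit, H. Gutfreund and H. Sompolinsky, Spin-glass models of neural networks, Phys. Rev. A 32, 1007 (1985).
3. V. Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879.
4. N. Parga and E. Rolls, Transform-invariant recognition by association in a recurrent network, Neural Comput. 10, 1507 (1998).
5. M. C. M. Elliffe, E. T. Rolls, N. Parga and A. Renart, A recurrent model of transformation invariance by association, Neural Networks 13, 225 (2000).
6. T. Kimoto and M. Okada, Mixed state on a sparsely encoded associative memory model, Biol. Cybern. 85, 319 (2001); cond-mat/9911187.
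7. T. Kimoto and M. Okada, Mixed states on neural network with structural learning, arXiv preprint (June 2002).
8. S. Amari and K. Maginu, Statistical neurodynamics of associative memory, Neural Networks 1, 63 (1988).
9. A. Callegaris and Y. Kabashima, Dynamical mean-field theory for associative memory with block-correlated patterns, arXiv:2610.40060.
10. C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks 1, 223 (1988).
11. J. Komlós and R. Paturi, Convergence results in an associative memory model, Neural Networks 1, 239 (1988).
12. L. Leuzzi, A. Patti and F. Ricci-Tersenghi, A generalized Hopfield model to store and retrieve mismatched memory patterns, arXiv:2204.04520.
13. F. Camilli, P. Contucci and E. Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.
14. P. Comon, Independent component analysis, a new concept?, Signal Processing 36, 287 (1994).
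15. C.-G. Esseen, Fourier analysis of distribution functions, Acta Math. 77, 1 (1945).
16. L. Goldstein and G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, Ann. Appl. Probab. 7, 935 (1997).
17. E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin, Decreasing energy functions as a tool for studying threshold networks, Discrete Appl. Math. 12, 261 (1985).
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
19. V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, Ann. Statist. 42, 1564 (2014).
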